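# Sharp effort and robustness exponents for bilateral and unilateral stabilization of 2 × 2 hyperbolic systems with strong same-sign coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much control effort a second boundary actuator saves, and how much robustness it adds, for strongly coupled 2 × 2 linear hyperbolic systems. The coefficients are $C^1$ functions of space, the boundaries are nonreflecting, and the two coupling coefficients have a positive product and carry a large factor $\sigma$. The least effort that keeps the state bounded is $\exp(\sigma E+o(\sigma))$. The largest error in the zero-order coefficients that a linear time-invariant boundary output feedback can tolerate is $\exp(-\sigma D+o(\sigma))$. For every placement of actuators and sensors at the two ends, $E$ and $D$ are distances in an explicit Lorentzian metric, and finite-time controllers attain them. A second actuator strictly lowers both exponents. For constant coefficients and equal speeds it halves $E$, and the possible values of $D$ are in the ratio $1:\sqrt2:\sqrt3:2$.

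## 1 Introduction

Characteristics, Lyapunov functions and backstepping all yield boundary controllers for one-dimensional hyperbolic systems, such as models of channels and transmission lines [2]. Backstepping stabilizes a 2 × 2 system in finite time however strong its coupling is [3]. The gains, however, can be very large, and it is natural to ask whether the design or the plant is responsible.

For unilateral control, Hu and Olive [4] found the minimal settling time. Other limits are known for particular classes of controllers. Proportional boundary feedback can fail beyond a critical length [2, 5], and cancelling strong boundary reflections destroys robustness to delays [6].

Bilateral control uses one actuator at each end. Finite-time designs were given by Vazquez and Krstic [7], Auriol and Di Meglio [8], and Strecker and Aamo [9]. Sun, Li and Xu [1] consider spatially varying speeds under an ordering condition between $\lambda(w)$ and $\mu(-w)$. They give three motives for the second actuator: less effort, faster convergence and more robustness. The gain in time is known exactly [4, 8]. The evidence on effort is a comparison in [7] of two particular kernels for a reaction-diffusion equation. We know of no earlier work that determines the best effort or the best tolerance to coefficient errors for the hyperbolic system, even with one actuator.

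We determine both on the exponential scale, in the limit of strong coupling. We assume nonreflecting boundaries and coupling coefficients with a positive product. No relation between the two speeds is needed. The lower bound on effort applies to all inputs (Theorem 3). The upper bound on tolerance applies to linear time-invariant convolution controllers of any order and gain (Theorem 4). Finite-time controllers attain both exponents (Theorems 1 and 2), and bilateral control is exponentially better in both respects (Theorem 5). We also show that a minimal-time feedback is linear-quadratic optimal up to a factor independent of the coupling strength.

The state feedback is the linear form of the predictor in [9]; its optimality properties are what is new. The proofs use several classical ideas:

- exchanging the roles of space and time [10];
- path expansions for the telegraph equation [11], and growth rates along rays [12];
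- truncating impulse responses, as in dead-time compensation [13];
- quadratic identities for the Zakharov–Shabat system [14];
- complex analysis of feedback limitations [15, 16].

Section 2 states the problem, and Section 3 constructs the controllers. Section 4 proves that their exponents cannot be improved. Section 5 compares the placements and gives examples, and Section 6 concludes.

## 2 System Description and Control Objective

For $w\in[-1,1]$ and $t\ge0$, let $Z=(u,v)^T$ satisfy

$$
Z_t+\Lambda(w)Z_w=\sigma B(w)Z,\qquad
\Lambda=\begin{pmatrix}\lambda&0\\0&-\mu\end{pmatrix},\quad
B=\begin{pmatrix}0&b\\c&0\end{pmatrix},
\tag{1}
$$

with $\sigma\ge2$ and $Z(\cdot,0)=f\in L^2$. The inputs and outputs are

$$
U_1=u(-1,\cdot),\quad U_2=v(1,\cdot),\qquad Y_1=v(-1,\cdot),\quad Y_2=u(1,\cdot).
$$

Solutions are understood along characteristics. Signals are extended by zero to $t<0$, and a hat denotes the Laplace transform.

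**Assumption 1.** The functions $\lambda,\mu,b,c$ belong to $C^1([-1,1])$, with $\lambda>0$, $\mu>0$ and $bc>0$ on $[-1,1]$.

This assumption holds throughout. Replacing $v$ by $-v$ if necessary, we take $b,c>0$. Unless stated otherwise, constants $C$ depend only on $\lambda,\mu,b,c$.

**Remark 1.** Continuous diagonal terms independent of $\sigma$ can be removed by rescaling $u$ and $v$, as in [1, 3]. This leaves $bc$, and hence the exponents below, unchanged.

Denote the ends by $e_1=-1$ and $e_2=1$. Nonempty sets $A,S\subset\{1,2\}$ specify the ends with actuators and sensors. Let $\Pi_A,\Pi_S$ be the corresponding coordinate projections. An input is admissible if $U=\Pi_AU$.

The first objective is to find the **least effort**

$$
\mathcal E_A(\sigma)=\sup_{\|f\|=1}\ \inf\Big\{\|U\|_{L^2(0,\infty)}:\ U=\Pi_AU,\ \sup_{t\ge0}\|Z(\cdot,t)\|<\infty\Big\}.
$$

The second objective concerns output feedback of the form

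$$
U=M*U+N*Y,\qquad M=\Pi_AM\Pi_A,\quad N=\Pi_AN\Pi_S.
\tag{2}
$$

Here $M,N$ are real matrices of finite measures on $[0,\infty)$, and $M(\{0\})=0$. This class includes static gains and point and distributed delays. Through left coprime factorization, it also includes proper finite-dimensional compensators. The loop is well posed because the plant has no instantaneous path from $U$ to $Y$.

Suppose that the true plant is

$$
Z_t+\Lambda Z_w=(\sigma B+\Theta)Z,\qquad \Theta\in C([-1,1];\mathbb R^{2\times2}).
\tag{3}
$$

A *mode* is a nonzero solution $e^{st}V(w)$ of (3) whose boundary values satisfy $(I-\hat M(s))U=\hat N(s)Y$. A controller *tolerates* $\delta$ if there is no mode with $\operatorname{Re}s>0$ whenever $\|\Theta\|_\infty\le\delta$. The **best tolerance** $\delta_{A,S}(\sigma)$ is the supremum of the numbers tolerated by controllers (2).

We now define the two exponents. Put $\phi_1(w)=\int_{-1}^w1/\lambda$ and $\phi_2(w)=\int_{-1}^w1/\mu$. The travel time from $z$ to $w$ is

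$$
\ell(z,w)=\begin{cases}\phi_1(w)-\phi_1(z),&w\ge z,\\ \phi_2(z)-\phi_2(w),&w\le z.\end{cases}
$$

An input needs time $\tau_A(w)=\min_{j\in A}\ell(e_j,w)$ to reach $w$. A disturbance at $z$ needs time $\theta_S(z)=\min_{j\in S}\ell(z,e_j)$ to reach a sensor. These functions attain their maxima $\tau$ and $\theta$ at unique points $w_A$ and $z_S$. Set

$$
F_A=(w_A,\tau),\qquad P_S=(z_S,-\theta).
$$

If $j\in A$, then $\ell(e_j,w_A)=\tau$. If $j\notin A$, then $w_A=e_j$. Likewise, $z_S=e_j$ if $j\notin S$.

Let $T_A=\max\{\phi_1(1),\phi_2(1)\}$ for $A=\{1,2\}$, and $T_A=\phi_1(1)+\phi_2(1)$ otherwise. This is the minimal null control time [4]. Define $T_S$ in the same way. For every $w$,

$$
\ell(w,w_A)\le\tau,\quad \tau+\ell(w_A,w)\le T_A,\quad
\ell(z_S,w)\le\theta,\quad \theta+\ell(w,z_S)\le T_S.
\tag{4}
$$

A Lipschitz curve $w(t)\in[-1,1]$ is *causal* if $-\mu(w)\le\dot w\le\lambda(w)$. Its Lorentzian length is

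$$
\int\frac{2\sqrt{b(w)c(w)}}{\lambda(w)+\mu(w)}\sqrt{(\lambda(w)-\dot w)(\mu(w)+\dot w)}\,dt.
\tag{5}
$$

For $X'=(z,t')$ and $X=(w,t)$ with $t-t'\ge\ell(z,w)$, let $d(X',X)$ be the supremum of the lengths of causal curves from $X'$ to $X$. It is positive exactly when $t-t'>\ell(z,w)$, and we then write $X'\ll X$. The exponents are

$$
E_A=\sup_{z\in[-1,1]}d\big((z,0),F_A\big),\qquad D_{A,S}=d(P_S,F_A).
\tag{6}
$$

Both are positive, since $P_S\ll(0,0)\ll F_A$.

## 3 Controller Design

### 3.1 Propagation in space and in time

The designs rest on two facts. Propagation in $w$ is bounded uniformly in $\sigma$, while propagation in $t$ amplifies by about $e^{\sigma d}$.

Let $\Phi(w,z;s)$ be the transition matrix of

$$
V'=\Lambda^{-1}(\sigma B-s)V.
\tag{7}
$$

Write $\omega=\operatorname{Im}s$, and define

$$
r=\sqrt{\frac{c\lambda}{b\mu}},\quad m=\frac12\Big(\frac1\lambda+\frac1\mu\Big),\quad
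\kappa=\sigma\sqrt{\frac{bc}{\lambda\mu}},\quad p=sm-\frac{r'}{2r}.
$$

The functions $(\alpha,\beta)=e^{s(\phi_1-\phi_2)/2}(r^{1/2}V_1,r^{-1/2}V_2)$ satisfy $\alpha'=-p\alpha+\kappa\beta$ and $\beta'=-\kappa\alpha+p\beta$. Introduce the real quantities

$$
Q_0=|\alpha|^2+|\beta|^2,\qquad Q_1=|\beta|^2-|\alpha|^2,\qquad Q_2+iQ_3=\alpha\bar\beta.
$$

Then $Q_0^2=Q_1^2+4Q_2^2+4Q_3^2$, and

$$
\begin{aligned}
Q_0'&=2(\operatorname{Re}p)Q_1,& Q_1'&=2(\operatorname{Re}p)Q_0-4\kappa Q_2,\\
Q_2'&=2\omega mQ_3+\kappa Q_1,& Q_3'&=-2\omega mQ_2.
\end{aligned}
\tag{8}
$$

**Lemma 1.** *The matrix $\Phi(w,z;\cdot)$ is the transform of a finite measure supported in $[-\ell(w,z),\ell(z,w)]$, and*

$$
\|\Phi(w,z;s)\|\le Ce^{C|\operatorname{Re}s|}.
\tag{9}
$$

*Every solution of (1) satisfies, for all $w,z$ and $T>0$,*

$$
\|Z(w,\cdot)\|_{L^2(0,T)}\le C\big(\|Z(z,\cdot)\|_{L^2(0,T)}+\|f\|+\|Z(\cdot,T)\|\big).
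\tag{10}
$$

*Proof.* Expand $\Phi$ by successive approximations around the diagonal part of (7). Each term is an integral of time shifts in the stated interval, and the series converges in total variation. The first equation of (8) gives (9).

For smooth real solutions, the equality $rb/\lambda=c/(r\mu)$ yields

$$
\partial_t\Big(\frac{ru^2}{\lambda}-\frac{v^2}{r\mu}\Big)+r\,\partial_w(u^2)+\frac1r\,\partial_w(v^2)=0.
$$

Integrate over $(0,T)$ and apply Gronwall's inequality in $w$ to $\int_0^T(ru^2+v^2/r)\,dt$. This gives (10), which extends to all solutions by density. ∎

For exponentially bounded solutions, variation of constants gives

$$
\hat Z(w,s)=\Phi(w,z;s)\hat Z(z,s)+\int_z^w\Phi(w,\xi;s)\Lambda^{-1}(\xi)f(\xi)\,d\xi.
\tag{11}
$$

The last term is the transform of a signal with compact support in $t\le\ell(z,w)$. By (4), for any $T\ge0$,

$$
Z(w_A,t)=0\ \text{ for }t>T+\tau\quad\Longrightarrow\quad Z(\cdot,t)=0\ \text{ for }t\ge T+T_A.
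\tag{12}
$$

The support statement of Lemma 1 and formula (11) also hold for (3), whose transition matrix we denote by $\Phi^\Theta$.

Next, let $G(w,z)$ be the response at $w$ to a unit point source at $(z,0)$, with zero inputs. Successive approximations express $G$ as a sum of integrals over zigzag paths in the strip $[-1,1]\times\mathbb R$. These paths consist of characteristic arcs, and each turn carries the weight $\sigma b$ or $\sigma c$.

Thus $G(w,z)$ is a nonnegative matrix measure on $t\ge\ell(z,w)$. The path without turns contributes an atom at $\ell(z,w)$ of size at most $C$. The other paths contribute an exponentially bounded density $g(w,z;t)$. When $w=z$, we use the value immediately to the left of the source. For $X=(w,t)$ and $X'=(z,t')$, write $g(X,X')=g(w,z;t-t')$.

**Lemma 2.** *The following bounds hold for each entry of $g$.*

*(i) If $X'\ll X$ and $t-t'\le T$, then*
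$$g(X,X')\le\exp\big(\sigma d(X',X)+C_T\sqrt\sigma\log\sigma\big).$$

*(ii) Let $X'\ll X$ and $\varepsilon>0$. Every pair of interior points sufficiently close to $(X,X')$ has a neighborhood, independent of $\sigma$, on which $g\ge e^{\sigma(d(X',X)-\varepsilon)}$ for all large $\sigma$.*

*Proof.* Use the variables

$$
x=\tfrac12(\phi_1+\phi_2),\qquad \tilde t=t-\tfrac12(\phi_1-\phi_2),\qquad(\tilde u,\tilde v)=(r^{1/2}u,r^{-1/2}v).
\tag{13}
$$

System (1) becomes

$$
\tilde u_{\tilde t}+\tilde u_x=\sigma q\tilde v+p_0\tilde u,\qquad
\tilde v_{\tilde t}-\tilde v_x=\sigma q\tilde u+p_0\tilde v,\qquad
q=\frac{2\sqrt{bc\lambda\mu}}{\lambda+\mu},
$$

where $p_0=\frac12\partial_x\log r$. Causal curves are now graphs with $|\dot x|\le1$, and (5) equals $\int q\sqrt{1-\dot x^2}\,d\tilde t$. On bounded time intervals, the change of variables and the term $p_0$ alter path weights by factors bounded above and below. We may therefore take $p_0=0$.

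For constant $q$ on the whole line, the density for a time step $h$ and a displacement $|\xi|<h$ is the classical Bessel kernel

$$
\frac{\sigma q}{2}
\begin{pmatrix}
\frac{h+\xi}{\varrho}I_1(\sigma q\varrho)&I_0(\sigma q\varrho)\\[2pt]
I_0(\sigma q\varrho)&\frac{h-\xi}{\varrho}I_1(\sigma q\varrho)
\end{pmatrix},\qquad \varrho=\sqrt{h^2-\xi^2}.
\tag{14}
$$

For bounded $h$, its entries are at most $C\sigma^2e^{\sigma q\varrho}$. On compact subsets of $|\xi|<h$, they equal $e^{\sigma q\varrho+o(\sigma)}$. Path sums increase with $q$ and with the set of allowed paths. Cutting paths at intermediate times gives the usual composition law for kernels.

(i) Divide the $\tilde t$-interval into $n=\lceil\sqrt\sigma\rceil$ steps of length $h\le C_T/n$. Within one step, $q$ varies by at most $Ch$. Comparison with (14) bounds the one-step density by

$$
C_T\sigma^2\exp\big(\sigma\cdot\text{length of the chord}+C\sigma h^2\big).
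$$

Each step also has two transport atoms. The chords form a causal curve in the strip, so their lengths sum to at most $d(X',X)$.

Expanding the composition gives at most $3^n$ terms. Those contributing to $g$ contain at least one density. Each such term is bounded by $(C_T\sigma^2)^n\exp(\sigma d(X',X)+C\sigma nh^2)$. This proves (i).

(ii) Choose a causal curve $\gamma$ from $X'$ to $X$ of almost maximal length. Let $\gamma_0$ be a broken line with the same ends, with slopes strictly between $-1$ and $1$, and interior except possibly at its ends.

For small $a>0$, the curve $(1-a)\gamma+a\gamma_0$ has almost the same length as $\gamma$. Its slopes are bounded away from $\pm1$, and it is interior except possibly at its ends. A sufficiently fine inscribed polygon has the same three properties, by dominated convergence. They persist when its ends are moved to nearby interior points.

Subdivide this polygon until the causal diamond of each side lies in the open strip and $q$ is almost constant on that diamond. Keep only paths passing through small fixed neighborhoods of the vertices. On each step, compare with (14), using the minimum of $q$. Multiplying these bounds and integrating over the intermediate points proves (ii). ∎

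### 3.2 State feedback

Put $y(t)=Z(w_A,t)$. For admissible inputs, $y=\Pi_Ay$. On $(0,\tau)$, this signal equals the free response $y^0$, whatever the input is.

A path ending at $(w_A,t+\tau)$ either comes directly from an actuator at time $t$, or passes through an interior point at time $t$ and turns afterwards. Hence, for almost every $t\ge0$,

$$
y(t+\tau)=U(t)+\int_{-1}^1g(w_A,z;\tau)Z(z,t)\,dz.
$$

Following [9], choose

$$
U^*(t)=-\int_{-1}^1g(w_A,z;\tau)Z(z,t)\,dz.
\tag{15}
$$

The kernel is bounded, and its rows outside $A$ vanish. This feedback is therefore admissible and well posed. Define the linear-quadratic cost

$$
J(f,U)=\|f\|^2+\int_0^\infty\big(\|Z(\cdot,t)\|^2+|U(t)|^2\big)\,dt.
$$

**Theorem 1.** *Under Assumption 1, feedback (15) brings (1) to zero by time $T_A$. For all $\sigma\ge2$, all $f$ and all admissible $U$,*

$$
J(f,U^*)\le C\,J(f,U),\qquad
\|U^*\|_{L^2(0,\infty)}\le e^{\sigma E_A+C\sqrt\sigma\log\sigma}\|f\|.
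$$

*Proof.* The feedback makes $y(t)=0$ for $t>\tau$, so (12) gives the settling time. Inequality (10), with $z=w_A$ and $T=T_A$, yields

$$
J(f,U^*)\le C\big(\|f\|^2+\|y^0\|_{L^2(0,\tau)}^2\big).
\tag{16}
$$

If $J(f,U)<\infty$, there are times $T_k\to\infty$ with $\|Z(\cdot,T_k)\|\to0$. Apply (10) with $w=w_A$, square it, integrate over $z$, and let $k\to\infty$. We obtain $\|y^0\|^2_{L^2(0,\tau)}\le CJ(f,U)$, which proves the first estimate.

A causal curve ending at $(w_A,t)$ with $t\le\tau$ can be continued vertically to $F_A$. Lemma 2(i) therefore gives $\|y^0\|_{L^2(0,\tau)}\le e^{\sigma E_A+C\sqrt\sigma\log\sigma}\|f\|$. The second estimate follows from (16). ∎

### 3.3 Output feedback

For arbitrary vectors $U=\Pi_AU$ and $Y$, put $Z_-=(U_1,Y_1)^T$ and $Z_+=(Y_2,U_2)^T$. Suppressing $s$, define

$$
\rho=\Lambda(z_S)\big[\Phi(z_S,1)Z_+-\Phi(z_S,-1)Z_-\big],\qquad
\tilde y=\begin{cases}\Phi(w_A,-1)Z_-,&w_A\le z_S,\\ \Phi(w_A,1)Z_+,&w_A>z_S.\end{cases}
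$$

Consider the function equal to $\Phi(\cdot,-1)Z_-$ on the left of $z_S$ and to $\Phi(\cdot,1)Z_+$ on the right. It solves the transformed plant with input $U$ and a point source $\rho$ at $z_S$. For large $\operatorname{Re}s$, uniqueness gives

$$
\tilde y=\hat H(w_A)U+\hat G(w_A,z_S)\rho,
$$

where $H(w)$ is the open-loop impulse response from $U$ to $Z(w,\cdot)$.

Split $G(w_A,z_S)=G_0+G_1$, where $G_0$ is its restriction to $[0,\tau+\theta]$. By (4), $G_0$ contains the atom. Set

$$
\mathcal C(U,Y)=e^{s\tau}\Pi_A\big[\tilde y-\hat G_0\rho\big]
=e^{s\tau}\Pi_A\big[\hat H(w_A)U+\hat G_1\rho\big].
\tag{17}
$$

The controller is the convolution equation $\mathcal C(U,Y)=0$.

**Theorem 2.** *Under Assumption 1, for every $A,S$, this controller has the form (2), with bounded and compactly supported kernels $M,N$. It brings (1) to zero by time $T_A+T_S$. There is a constant $C$ such that, if*

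$$
\|\Theta\|_\infty\le e^{-\sigma D_{A,S}-C\sqrt\sigma\log\sigma},
\tag{18}
$$

*then its closed loop with (3) has no mode with $\operatorname{Re}s\ge-1$, and $\|Z(\cdot,t)\|\le C_\sigma e^{-t}\|f\|$.*

*Proof.* **Form of the controller.** The first expression in (17) involves only compactly supported measures. In the second, $e^{s\tau}\Pi_A\hat H(w_A)\Pi_A$ equals $\Pi_A$ plus the transform of a locally bounded function on $t\ge0$. Also,

$$
e^{s\tau}\hat G_1\rho=\big(e^{s(\tau+\theta)}\hat G_1\big)\big(e^{-s\theta}\rho\big).
$$

The first factor is the transform of a locally bounded function on $t\ge0$. The second depends causally on $(U,Y)$, by Lemma 1 and (4). Hence $\mathcal C=U-\hat MU-\hat NY$, with kernels as stated.

If $j\notin S$, then $z_S=e_j$. The output $Y_j$ enters only the component of $\rho$ that leaves the domain immediately, and the corresponding column of $G_1$ vanishes. Thus $N=N\Pi_S$.

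**Settling time.** Along a solution of (1), formula (11) shows that $\rho$ is supported in $t\le T_S-\theta$. It also shows that $\tilde y-y$ is supported in $t\le\tau$. The controller imposes $\Pi_A\tilde y=\Pi_AG_0*\rho$. Hence $y(t)=0$ for $t>T_S+\tau$, and (12) applies.

**Robustness.** An exponential solution of (3) with admissible input has the profile $\Phi^\Theta(\cdot,w_A;s)a$, where $a=\Pi_Aa$. Substituting its boundary values in (17), write

$$
e^{-s\tau}\mathcal C(U,Y)=a+\hat\Xi(s)a.
$$

The controller is causal and $\ell(e_j,w_A)\le\tau$. Therefore $\Xi$ is a measure with compact support in $[0,\infty)$.

For $\Theta=0$ we have $\rho=0$ and $\tilde y=a$, so $\Xi=0$. For $\|\Theta\|_\infty\le1$, inequality (9), Duhamel's formula and Gronwall's inequality give $\|\Phi^\Theta-\Phi\|\le C\|\Theta\|_\infty$ on $\operatorname{Re}s=-1$. On that line, the first expression in (17) and Lemma 2(i) imply

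$$
\|\hat\Xi\|\le C\|\Theta\|_\infty\big(1+\|G_0\|_{\rm TV}\big)
\le\|\Theta\|_\infty\,e^{\sigma D_{A,S}+C\sqrt\sigma\log\sigma}.
$$

With a suitable constant in (18), the maximum principle gives $\|\hat\Xi\|\le1/2$ on $\operatorname{Re}s\ge-1$. There are consequently no modes in this half-plane.

For a closed-loop solution, (11) shows that $y+\Xi*y$ is supported in a fixed bounded interval. By well-posedness, its $L^2$ norm is at most $C_\sigma\|f\|$. The Paley–Wiener theorem then gives $\|e^ty\|_{L^2}\le C_\sigma\|f\|$. By (11), the same bound holds for $e^tZ(w,\cdot)$, uniformly in $w$. The usual energy estimate

$$
\|Z(\cdot,t)\|^2\le C_\sigma\int_{t-1}^t\big(\|Z\|^2+|U|^2\big),\qquad t\ge1,
$$

completes the proof. ∎

## 4 Limits of Performance

### 4.1 The least effort

Lemma 2 shows that the state can grow by about $e^{\sigma E_A}$ before any input reaches it. We must prove that a much smaller input cannot remove this growth later. For that purpose, we estimate the open-loop characteristic function $\chi(s)=\Phi_{22}(1,-1;s)$. Write $\log^-x=\max\{0,-\log x\}$.

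**Lemma 3.** *Let $\eta=\sqrt\sigma$. There is a constant $C_0$ such that, for large $\sigma$,*

$$
|\chi(\eta+i\omega)|\ge e^{-C\eta}\quad\text{if }|\omega|\ge C_0\eta,\qquad
\int_{-C_0\eta}^{C_0\eta}\log^-|\chi(\eta+i\omega)|\,d\omega\le C\eta^2.
$$

*Proof.* Take the solution of (7) with $V(-1)=(0,1)^T$, and put $k=2\kappa/(\omega m)$. By (8),

$$
(Q_1-kQ_3)'=2(\operatorname{Re}p)Q_0-k'Q_3.
$$

For large $\sigma$, we have $\operatorname{Re}p\ge\eta/C$. If $|\omega|\ge C_0\eta$, then $|k|+|k'|\le C\eta/C_0$. The derivative above is therefore nonnegative when $C_0$ is large enough. At $w=1$, it follows that

$$
\frac1{r(-1)}\le|\beta|^2-|\alpha|^2+|k||\alpha||\beta|\le\Big(1+\frac{k^2}4\Big)|\beta|^2.
$$

This proves the first estimate.

By (9), the subharmonic function $h(\zeta)=\log|\chi(\eta+\eta\zeta)|-C\eta$ is nonpositive on $|\zeta|<2C_0$, for suitable $C$. The first estimate gives $|h(iC_0)|\le C\eta$.

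Write $-h$ as a Green potential plus a nonnegative harmonic function. The Green function $\Gamma$ of the disc satisfies

$$
\int_{-C_0}^{C_0}\Gamma(i\xi,a)\,d\xi\le C\,\Gamma(iC_0,a)
$$

for every pole $a$. For $|a|\le3C_0/2$, the left side is bounded above and the right side is bounded below. For the other poles, Harnack's inequality applies. It also applies to the harmonic part. Thus $\int_{-C_0}^{C_0}|h(i\xi)|\,d\xi\le C\eta$, and rescaling gives the second estimate. ∎

**Theorem 3.** *Under Assumption 1, for every actuator set $A$,*

$$
\lim_{\sigma\to\infty}\frac1\sigma\log\mathcal E_A(\sigma)=E_A.
$$

*The minimal-time feedback (15) attains this exponent.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, suppose that an admissible $U\in L^2$ keeps the state bounded. Put $K=\|U\|_{L^2}+\|f\|$.

Averaging (10) over $z$ shows that $\|Y_1\|_{L^2(0,T)}$ grows at most polynomially in $T$. Hence $\hat Y_1$ is bounded and analytic on $\operatorname{Re}s>\eta/2$. The second component of (11), with $z=-1$ and $w=1$, gives

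$$
|\chi(s)\hat Y_1(s)|\le Ke^{C\eta}\qquad(\operatorname{Re}s=\eta).
$$

Apply the Poisson inequality to $\log|\hat Y_1|$ in $\operatorname{Re}s>\eta$. At distance $\eta$ from the boundary, the Poisson kernel has mass one and is at most $1/(\pi\eta)$. Lemma 3 therefore yields $|\hat Y_1|\le Ke^{C\eta}$ on $\operatorname{Re}s=2\eta$. By (9) and (11), the same bound holds there for $\hat Z(w,\cdot)$.

For any fixed $\psi\in C_c^\infty(0,\infty)$, Laplace inversion now gives

$$
\Big|\int Z(w,t)\psi(t)\,dt\Big|\le Ke^{C_\psi\sqrt\sigma}.
\tag{19}
$$

Fix $\varepsilon>0$. By (6) and Lemma 2(ii), there are interior points $z_0,w$ and a time $0<t_0<\tau_A(w)$ such that

$$
g(w,z;t)\ge e^{\sigma(E_A-\varepsilon)}
$$

for $(z,t)$ in a fixed neighborhood of $(z_0,t_0)$ and all large $\sigma$.

Choose a fixed nonnegative $f$ of norm one, supported near $z_0$. Choose a nonzero $\psi\ge0$ supported near $t_0$ and before $\tau_A(w)$. No input affects $Z(w,t)$ on the support of $\psi$. The left side of (19) is thus at least a fixed positive multiple of $e^{\sigma(E_A-\varepsilon)}$. Hence $\|U\|_{L^2}\ge e^{\sigma(E_A-2\varepsilon)}$ for small $\varepsilon$ and large $\sigma$. ∎

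### 4.2 The best tolerance

Let a controller (2) tolerate some $\delta\in(0,1]$. Denote by $R(w,z;s)$ the transformed response at $w$ of the nominal closed loop to a point source at an interior point $z$. There are no nominal modes in $\operatorname{Re}s>0$, so $R$ is analytic there.

Let $H_Y$ and $G_Y(z)$ be the open-loop responses of $Y$ to the input and to the source. For $\operatorname{Re}s\ge s_0$, where $s_0>2$ may depend on $\sigma$ and on the controller,

$$
R=\hat G(w,z)+\hat H(w)\,(I-\hat M-\hat N\hat H_Y)^{-1}\hat N\,\hat G_Y(z).
\tag{20}
$$

Since $M+N*H_Y$ has no atom at zero, the inverse is a Neumann series converging in exponentially weighted total variation. Thus $R$ is bounded on $\operatorname{Re}s\ge s_0$ and is the transform of a measure. The last term of (20) passes through a sensor and then an actuator. Therefore this measure satisfies

$$
\text{closed-loop response}=G(w,z)\quad\text{on }\ t<\tau_A(w)+\theta_S(z).
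\tag{21}
$$

The next lemma turns a large response into a small, real, destabilizing change of the coefficients.

**Lemma 4.** *With $C$ independent of $\sigma$ and of the controller,*

$$
\|R(w,z;s)\|\le C\delta^{-1}|s+\sigma|^{27}\qquad(\operatorname{Re}s\ge2).
$$

*Proof.* First take $s=1+i\omega$ with $\omega\ne0$. Put

$$
L=\sigma+|\omega|,\qquad \omega_0=\min\{1,|\omega|\},\qquad \epsilon=\omega_0/L^2.
$$

The response to a unit source vector $\rho$ equals a solution $V$ of (7) on the left of $z$. On the right it equals $V+W$, where $W=\Phi(\cdot,z;s)\Lambda^{-1}(z)\rho$. Regard $V$ and $W$ as solutions on all of $[-1,1]$, and put $K=|V(-1)|$. By (9),

$$
|W|\le C,\qquad K/C\le|V|\le CK.
$$

We shall prove that $K\le C\delta^{-1}\epsilon^{-9}$. We may assume $K>0$.

**Step 1: the real and imaginary parts of $V$ are independent on an interval.** Form the quantities $Q_j$ for $V/K$. They are bounded by $C$, and $Q_0\ge1/C$. By (8),

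$$
|Q_j'|\le CL,\qquad |Q_2''|+|Q_3''|\le CL^2.
$$

The interpolation inequality $\|h'\|_\infty\le C\big(\|h\|_\infty+\|h\|_\infty^{1/2}\|h''\|_\infty^{1/2}\big)$ gives $\|Q_j'\|_\infty\le CL\|Q_j\|_\infty^{1/2}$ for $j=2,3$.

Put $a=\|Q_3\|_\infty$. The last two equations of (8) imply, in turn,

$$
\|Q_2\|_\infty\le CL\omega_0^{-1}a^{1/2},\qquad
\|Q_1\|_\infty\le CL\big(\|Q_2\|_\infty^{1/2}+a\big).
$$

Since $Q_0\le|Q_1|+2|Q_2|+2|Q_3|$, we obtain $1\le C\epsilon^{-1}a^{1/4}$. Thus $a\ge\epsilon^4/C$.

Now $|Q_3'|\le C/\epsilon$, and $K^2|Q_3|$ is comparable to $|\operatorname{Im}(V_1\overline{V_2})|$. Hence there is an interval $\mathcal I\subset(-1,1)$, of length at least $\epsilon^5/C$, on which

$$
\big|\det[\operatorname{Re}V,\operatorname{Im}V]\big|\ge K^2\epsilon^4/C.
\tag{22}
$$

**Step 2: a destabilizing perturbation.** Let $\zeta$ be a smooth step from $0$ to $1$, with $\zeta'$ compactly supported in $\mathcal I$ and $|\zeta'|\le C\epsilon^{-5}$. The function $\tilde V=V+\zeta W$ has the same boundary values as the closed-loop response. It therefore satisfies the controller relation. Moreover,

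$$
s\tilde V+\Lambda\tilde V'-\sigma B\tilde V=\zeta'\Lambda W.
$$

Replacing $V$ by $\tilde V$ changes the determinant in (22) by $O(K+1)$. So either $K\le C\epsilon^{-4}$, which suffices, or (22) also holds for $\tilde V$ with a larger constant. In the latter case, define

$$
\Theta=\zeta'\,\Lambda\,[\operatorname{Re}W,\operatorname{Im}W]\,[\operatorname{Re}\tilde V,\operatorname{Im}\tilde V]^{-1}
$$

on $\mathcal I$, and set $\Theta=0$ elsewhere. This matrix is real and continuous, and

$$
\Theta\tilde V=\zeta'\Lambda W,\qquad \|\Theta\|_\infty\le CK^{-1}\epsilon^{-9}.
$$

Thus $e^{st}\tilde V$ is a mode of the perturbed closed loop with $\operatorname{Re}s=1$. Since the controller tolerates $\delta$, we must have $\|\Theta\|_\infty>\delta$. This proves the claimed bound on $K$, and hence $\|R\|\le C\delta^{-1}\epsilon^{-9}$.

**Step 3: extension to the half-plane.** By Step 2 and continuity at $\omega=0$, the function

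$$
\tilde R(s)=\Big(\frac{s-1}{(s+\sigma)^3}\Big)^9R(w,z;s)
$$

is bounded by $C/\delta$ on $\operatorname{Re}s=1$.

The boundary relation is a 2 × 2 linear system for $V(-1)$. Its determinant $\Delta$ has no zeros in $\operatorname{Re}s>0$, and $e^{-Cs}\Delta$ is bounded there by (9). Harnack's inequality gives

$$
-\log|\Delta(s)|\le C'(1+\omega^2)\qquad(1\le\operatorname{Re}s\le s_0),
$$

where $C'$ may depend on $\sigma$ and on the controller. By Cramer's rule, $\log\|\tilde R\|$ has an upper bound of the same form.

The Phragmén–Lindelöf theorem for a strip shows that $\tilde R$ is bounded on $1\le\operatorname{Re}s\le s_0$. By (20), it is bounded on all of $\operatorname{Re}s\ge1$. The maximum principle now gives $\|\tilde R\|\le C/\delta$ there, with the constant from Step 2. The lemma follows because $|s-1|\ge1$ when $\operatorname{Re}s\ge2$. ∎

**Theorem 4.** *Under Assumption 1, for every actuator set $A$ and sensor set $S$, the best tolerance of controllers (2) satisfies*

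$$
\lim_{\sigma\to\infty}\frac1\sigma\log\delta_{A,S}(\sigma)=-D_{A,S}.
$$

*The finite-time controller (17) attains this exponent.*

*Proof.* Theorem 2 gives the lower bound on $\delta_{A,S}$. For the upper bound, fix $\varepsilon\in(0,D_{A,S})$.

Choose interior points $(w,t)$ near $F_A$ and $(z,t')$ near $P_S$, with $t<\tau_A(w)$ and $t'>-\theta_S(z)$. By Lemma 2(ii), there is a fixed smooth $\psi\ge0$ of integral one, compactly supported in $(0,\tau_A(w)+\theta_S(z))$, such that

$$
\int\psi\,dG_{11}(w,z)\ge e^{\sigma(D_{A,S}-\varepsilon)}
$$

for all large $\sigma$.

Let any controller (2) tolerate $\delta\in(0,1]$. By (21), the integral above equals

$$
\frac1{2\pi i}\int_{\operatorname{Re}s=s_0}R_{11}(w,z;s)\Big(\int e^{st}\psi(t)\,dt\Big)ds.
$$

The inner integral decreases faster than any power of $|\omega|$ in vertical strips. Lemma 4 lets us move the contour to $\operatorname{Re}s=2$ and bounds the result by $C_\psi\sigma^{27}/\delta$. Consequently,

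$$
\delta\le C_\psi\sigma^{27}e^{-\sigma(D_{A,S}-\varepsilon)},
$$

uniformly over controllers. For large $\sigma$, this also excludes $\delta=1$ and hence every larger tolerance. Letting $\varepsilon\to0$ completes the proof. ∎

## 5 Comparison and Examples

**Theorem 5.** *Under Assumption 1, for $j=1,2$ and all $A,S$,*

$$
E_{\{1,2\}}<E_{\{j\}},\qquad D_{\{1,2\},S}<D_{\{j\},S},\qquad D_{A,\{1,2\}}<D_{A,\{j\}}.
$$

*Proof.* The point $F_{\{1,2\}}$ lies strictly between the ends of the characteristic from $(e_j,0)$ to $F_{\{j\}}$. Take an almost maximal curve in the definition of $E_{\{1,2\}}$ or $D_{\{1,2\},S}$. Continue it along this characteristic to $F_{\{j\}}$, and call the result $\gamma$.

In the coordinates (13), let $\gamma_0$ be the chord of $\gamma$. By concavity, the length of $\gamma$ is at most $(\max q)\sqrt{(\Delta\tilde t)^2-(\Delta x)^2}$, where $\Delta\tilde t$ and $\Delta x$ are the increments along the chord. That length is bounded below, so the slope of $\gamma_0$ stays uniformly away from $\pm1$.

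Replace $\gamma$ by $(1-a)\gamma+a\gamma_0$. On the original part, concavity and the Lipschitz continuity of $q$ limit the loss of length to $Ca$. On the added part, which had length zero, the gain is at least $\sqrt a/C$. A small fixed $a$ therefore gives a positive net gain, uniformly over almost maximal curves. This proves the first two inequalities. Reversing time proves the third. ∎

**Example 1 (constant coefficients).** By concavity, straight lines maximize (5). Put $\nu=\lambda/\mu$ and $D_0=4\sqrt{bc}/(\lambda+\mu)$. Then

$$
E_{\{1,2\}}=\frac{D_0}2,\qquad
E_{\{2\}}=D_0\begin{cases}(1+\nu)/2,&\nu\le1,\\ \sqrt\nu,&\nu\ge1.\end{cases}
$$

The ratio $E_{\{1\}}/D_0$ is obtained by replacing $\nu$ with $1/\nu$. The values of $(D_{A,S}/D_0)^2$ are as follows.

| | Both sensors | Left sensor | Right sensor |
|---|---|---|---|
| **Both actuators** | $1$ | $1+\nu$ | $1+1/\nu$ |
| **Left actuator** | $1+1/\nu$ | $2+\nu+1/\nu$ | $1+2/\nu$ |
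| **Right actuator** | $1+\nu$ | $1+2\nu$ | $2+\nu+1/\nu$ |

For equal speeds, the bilateral effort is the square root of the unilateral effort, up to $e^{o(\sigma)}$. The tolerance exponent is then $D_0$ with all four devices and $\sqrt2D_0$ with any three. With one actuator and one sensor, it is $\sqrt3D_0$ when they are at opposite ends and $2D_0$ when they are at the same end.

**Example 2 (spatially varying coupling).** The square-root law does not extend to variable coefficients. Take $\lambda=\mu=1$ and $b=c=q$, with $\varepsilon\le q\le1$.

First let $q(0)=1$, and let $q=\varepsilon$ for $|w|\ge\varepsilon$. The vertical curve at $w=0$ gives $E_{\{1,2\}}=1$. A causal curve ending at $F_{\{j\}}$ cannot be in $|w|<\varepsilon$ after time $1+\varepsilon$. Hence $E_{\{j\}}\le1+3\varepsilon$.

Now let $q(\pm1)=1$, and let $q=\varepsilon$ for $|w|\le1-\varepsilon$. The vertical curve at the unactuated end gives $E_{\{j\}}=2$. A causal curve ending at $F_{\{1,2\}}=(0,1)$ satisfies $|w|\le1-t$. Hence $E_{\{1,2\}}\le2\varepsilon$.

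Depending on where the coupling is strong, the second actuator can thus remove almost none or almost all of the effort exponent.

## 6 Conclusion

Under Assumption 1 and in the strong-coupling limit, the least effort and the best tolerance of system (1) are governed by the two distances in (6). Finite-time controllers attain both exponents, so accepting slower convergence cannot improve either one. Adding an actuator strictly improves both. In the fault-tolerant scheme suggested in [1, 7], a backup controller of the form (2) that uses only actuator $j$ is limited by the larger exponent $D_{\{j\},S}$.

The results do not cover boundary reflections, couplings whose product vanishes or is negative somewhere, or diagonal terms growing with $\sigma$. The tolerance bound does not cover nonlinear or time-varying controllers. The corresponding exponents for $n+m$ systems are not determined here.
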